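# The Facility Location Problem with Arbitrary Cost Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study facility location where the cost of a facility is an arbitrary, not necessarily monotone, function of the number of clients assigned to it. To our knowledge, the best approximation factor known for this problem is the $O(\log n)$ given by tree embeddings, even in high-dimensional Euclidean space. We give a randomized quasi-polynomial time algorithm with factor $O(\sqrt{\log n}\,(\log\log n)^2)$ for Euclidean connection costs of any dimension. For metrics of doubling dimension $D$ the factor is $O((D+\log\log n)(\log\log n)^2)$, and the running time does not depend on $D$. The same bounds hold for $k$-median with arbitrary constraints on cluster sizes, and no constraint is violated.

## 1 Introduction

In the facility location problem every client must be assigned to a facility. We pay the distance from each client to its facility, and we pay for the facilities. Hajiaghayi, Mahdian and Mirrokni [12] let the cost of a facility be a function of its *load*, the number of clients assigned to it. They gave constant factor algorithms for concave functions and left general functions open.

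Constant factors have since been found for non-decreasing functions [16, 2] and for lower bounds on loads [15]. Arbitrary functions are much less understood. They can express capacities, lower bounds and exact sizes all at once, and known constant factor algorithms for two-sided bounds violate the bounds (see, e.g., [11]). The one general tool is to embed the metric in a random tree [10] and use dynamic programming, which gives $O(\log n)$. Even for capacitated $k$-median, the best factor reported without violations is $O(\log k)$ [7]. The approximation scheme of Cohen-Addad [6] for uniform capacities takes time doubly exponential in the dimension.

The loss of a tree embedding has two sources. A random partition into clusters of diameter $r$ separates two points with probability up to $\alpha\cdot\mathrm{dist}/r$, where $\alpha$ depends on the dimension. This loss is then paid at each of about $\log n$ scales. Portals [1] avoid the repeated payment, but only in low dimension.

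The main result of this paper is that, in any dimension, it suffices to pay at $O((\log\log n)^2)$ scales. For arbitrary cost functions we obtain the factor $O(\alpha(\log\log n)^2)$ in randomized quasi-polynomial time. Here $\alpha=O(\sqrt{\log n})$ for Euclidean metrics and $\alpha=O(D+\log\log n)$ for doubling dimension $D$. We do not obtain a constant factor, and we do not improve on $O(\log n)$ for general metrics.

The idea is to compare the optimum with a crude solution that agrees with it on a few guessed sums. Where the two differ in many small ways, we exchange small pieces between them so that the connections cut by a partition cancel. The exchange must preserve the total load exactly, and we achieve this with the sunflower argument of Erdős and Sárközy [9]. Where the two hardly differ, we know the optimum well enough to route it once and for all. That step uses the ball construction of Jerrard [13] and Sandier [17]. Using a crude solution to repair a bad cut also appears, in a different form, in [6].

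Section 2 defines the problem and restates it in terms of flows. Section 3 gives the algorithm, and Section 4 proves its approximation factor. Section 5 treats budgets and $k$-median. Facts about random partitions are proved in Appendix A.

## 2 The problem

In the *generalized facility location problem* we are given facilities and clients, $n$ in total, in a metric space. Each facility $i$ has a table of costs $f_i(0),f_i(1),\ldots\in[0,\infty]$. An assignment of all clients with loads $k_i$ has *facility cost* $\sum_i f_i(k_i)$. Its *connection cost* is the total distance from clients to their facilities. We minimize the sum of the two. We assume throughout that $n$ is large.

**Definition 1.** *A metric is $\alpha$-smooth if, for every subset $P$ and every $r\ge\operatorname{diam}P$, we can compute in randomized polynomial time positive probability vectors $p_u$ ($u\in P$) on a common index set such that:*

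1. $\|p_u-p_v\|_1\le\alpha\,\mathrm{dist}(u,v)/r$;
2. $|\ln p_u(i)-\ln p_v(i)|\le O(\log^2n)\,\mathrm{dist}(u,v)/r$ *for every index $i$;*
3. $\sum_i\min(p_u(i),p_v(i))\le n^{-3}$ *whenever* $\mathrm{dist}(u,v)>r/2$.

**Proposition 1.** *Subsets of Euclidean $\mathbb R^D$ with $D=O(\log n)$ are $O(\sqrt D)$-smooth. Metrics of doubling dimension $D$ are $O(D+\log\log n)$-smooth.*

The proof is in Appendix A. In particular we may assume $1\le\alpha=O(\log n)$.

A *flow* $F$ is a collection of directed edges $e=(u,v)$ with positive integer *amounts* $\varphi_e$. The edge has *tail* $u$, length $\ell_e=\mathrm{dist}(u,v)$ and cost $c(e)=\varphi_e\ell_e$. Put $\partial F=\sum_e\varphi_e(\mathbf 1_u-\mathbf 1_v)$. For an integer vector $z$, let $z(S)$ be its sum over $S$ and $|z|$ its $\ell_1$ norm. Define
$$\|z\|=\min\{c(F):z=\partial F\},\qquad \|z\|_r=\min\{c(F)+r|h|:z=\partial F+h\},$$
the first only for zero-sum $z$. Optimal $F$ and $h$ can be taken inside the support of $z$. If $z$ is supported on a set $S$ of diameter at most $r$, the optimal $h$ has one sign. Then $\|z\|_r=\|z\|$ if $z(S)=0$, and in general
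$$\|z\|_{2r}\le\|z\|_r+r|z(S)|.\tag{1}$$
For a partition $\mathcal P$, put $\|z\|_{\mathcal P,r}=\sum_{S\in\mathcal P}\|z|_S\|_r$.

In the *choice problem* we have a metric $V$ with at most $n$ points and distances in $[1,2n^3]$. Each point has a list of *options*, which are pairs (charge, price) of polynomially bounded integers. A *choice* $x$ takes one option at each point, and we also write $x$ for its vector of charges. Its *total* on a set is the sum of the chosen pairs there.

An $A$-approximation outputs at most one choice for each total. For every choice $x^*$ of total charge zero, with high probability it must output an $x$ with the same total and $\|x\|\le A\|x^*\|$.

**Proposition 2.** *Suppose the finite values of the $f_i$ are polynomially bounded integers, and the choice problem on rescaled subsets of the metric has an $A$-approximation. Then we can compute a list of assignments with the following property. For any fixed assignment of finite cost, with high probability the list contains one with the same facility cost and $O(A)$ times its connection cost.*

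*Proof.* Guess the length $\ell$ of the longest connection of the fixed assignment. If $\ell>0$, move every point to a nearest point of an $(\ell/n^2)$-net. This changes any connection cost by at most $2\ell/n$. Join locations at distance at most $2\ell$. The fixed assignment stays inside the resulting components, which have diameter at most $2n\ell$.

Give each client the option $(1,0)$, and each facility the options $(-k,f_i(k))$ with $f_i(k)$ finite. Merge objects at the same location by adding their options. After rescaling, each component is a choice problem. A choice $x$ of total charge zero yields an assignment of connection cost $\|x\|$. Combine the components by dynamic programming over the price. □

Let $K$ be a power of two with $K=\Theta((\log n)^{C_0})$, for a sufficiently large constant $C_0$. The notation $\tilde O$ hides powers of $\log n$ whose exponents do not depend on $C_0$. Thus $\tilde O(1/K)$ is small.

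## 3 The algorithm

The algorithm uses two random objects on a set $P$ of diameter at most $r$, where $r\ge1$ is a power of two.

**Random trees.** For every $s$ there is a random partition into sets of diameter at most $s$ that splits any given set of diameter $a$ with probability $O(a\log n/s)$ [4]. Refining $P$ by independent such partitions for $s=r/2,r/4,\ldots,1/K^2$ gives a tree of subsets. A node $q$ has *scale* $s_q$, and the root has scale $r$. The nodes of scale $r/K^2$ are the *cells*. The *tree cost* of a vector is
$$\tau(z)=\sum_q s_q|z(q)|,$$
and it satisfies $\mathbb E\,\tau(z)=\tilde O(\|z\|_r)$.

**Smooth partitions.** We round the vectors $p_u$ with exponential clocks, as in [3], after adding a little noise. Let the $X_i$ be independent exponential variables of mean 1. Let the $\xi_i$ be independent copies of the random $(1/r)$-Lipschitz function $\xi:P\to[0,1]$ constructed in Appendix A. Each point $u$ joins the index maximizing
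$$\mathrm{score}_i(u)=\ln p_u(i)+\xi_i(u)-\ln X_i .$$
All differences of two scores are $\gamma$-Lipschitz, with $\gamma=\Theta(\log^2 n)/r$. Let $\mathrm{gap}_2(u)$ and $\mathrm{gap}_3(u)$ be the amounts by which the second and third scores at $u$ trail the best.

**Lemma 1.**

(a) *For $u\ne v$, the difference $\xi(u)-\xi(v)$ lies in a given interval of length $a$ with probability $\tilde O(ar/\mathrm{dist}(u,v))$.*

(b) *Points $u,v$ are separated with probability $O(\alpha\,\mathrm{dist}(u,v)/r)$. With probability $1-O(1/n)$ all clusters have diameter at most $r/2$.*

(c) *For $a,b\le1$, $\Pr[\mathrm{gap}_2(u)\le a]=O(a)$ and $\Pr[\mathrm{gap}_2(u)\le a,\ \mathrm{gap}_3(u)\le b]=O(ab)$. Hence a set of diameter $a$ is split with probability $\tilde O(a/r)$.*

(d) *Given all $\xi_i$, the event that $i$ is first and $j$ is second at $u$ has density $O(p_u(i)p_u(j))$ with respect to $\mathrm{gap}_2(u)\in[0,1]$.*

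Below, "guess" means trying all possibilities, with numbers of $O(\log^2n)$ bits. The offset $o$ records flows that have already been paid for. The first call has $P=V$, $o=0$ and $r=\Theta(n^3)$.

**Algorithm A:** Solve$(P,r,o)$
**Input:** A set $P$ of diameter at most $r$, an offset vector $o$ on $P$, and the references of the calls above this one.
**Output:** At most one choice on $P$ for each total.
**begin**

1. **if** $r<1$ **return** the options of the only point of $P$
2. **guess** $G_1$: the empty flow, or a flow in the list of Lemma 5 for $z'=y|_P+o$, where $y$ is the reference of a call above
3. **let** $o=o-\partial G_1$
4. draw a random tree, and color its cells independently and uniformly with $K^{16}$ colors
5. **guess** a total for each color; **let** the *reference* $y$ be a choice with these totals that minimizes $\tau(y+o)$
6. draw $n$ independent smooth partitions; **guess** one whose clusters have diameter at most $r/2$
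7. **guess** a set of colors and *detach* their cells; the *parts* are the detached cells and what remains of the clusters
8. **guess** a flow $G_2$ with at most $K^{16}$ edges; **let** $o=o-\partial G_2$
9. **for** each part $S$ call Solve$(S,r/2,o|_S)$
10. **for** each total, combine one returned choice per part so as to minimize $\sum_S\|(x+o)|_S\|_{r/2}$
11. **return** for each total the choice, over all guesses, with least $\|x+o\|_r$ for the input offset $o$

**end**

Line 5 is a dynamic program on the tree whose states are the color totals, and line 10 is a dynamic program over totals. A call has quasi-polynomially many guesses, and the recursion has depth $O(\log n)$. The running time is therefore $2^{(\log n)^{O(1)}}$.

A *run* fixes one set of guesses in each call that it reaches.

**Lemma 2.** *Suppose every call of a run has a choice $x$ on $P$, its* target, *whose total is the sum of the totals of the targets of its parts. Then the first call outputs a choice with the total of its target and with norm at most*
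$$\sum_{\text{calls}}\big(c(G_1)+c(G_2)+2r\,|(x+o)(P)|\big),$$
*where $o$ is the input offset of the call.*

*Proof.* Use induction from the bottom, taking in each part the entry for the total of its target. By the triangle inequality, changing the offset costs at most $c(G_1)+c(G_2)$. By (1), passing from scale $r/2$ to scale $r$ costs at most $(r/2)|(x+o)(S)|$ for each part $S$. A single point has norm $r|(x+o)(P)|$. □

## 4 The approximation factor

We construct a random run for which the bound of Lemma 2 is small. Along it we carry a flow for the target. An edge of this flow that is cut and not otherwise handled costs $O(\alpha)$ times its own cost in expectation. We show that each edge runs this risk at only $O(\log^2K)$ scales.

### 4.1 Routing a known part of the solution

Let $e$ be an edge of a flow $F$, with tail $u$. Its *peak up to scale $s$* is
$$M_e(s)=\max_{\rho}\ \frac1\rho\,c\big(\text{edges of }F\text{ with both ends in the ball }B(u,\rho)\big),$$
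over powers of two with $\ell_e\le\rho\le s$. It is $0$ if there is no such $\rho$. The *peak* of $e$ is $M_e(\infty)$. A vector is *$\lambda$-thin* if it is a sum of zero-sum vectors whose supports have total diameter at most $\lambda$.

**Lemma 3.** *Let $E\subseteq F$.*

(a) *Suppose $M_e(s)\ge M$ on $E$. Then each edge of $E$ lies in one of a family of balls of radius at most $3s$ and total radius at most $3c(F')/M$. Here $F'$ consists of the edges of $F$ lying within distance $s$ of a tail of $E$. In particular $\partial E$ is $(6c(F)/M)$-thin.*

(b) *Suppose $M_e(6s)\le M$ on $E$, and all edges of $E$ have length at most $s$ and touch a set of diameter at most $s$. Then $c(E)\le6Ms$.*

(c) *Suppose all edges of $E$ have peak at most $M$ and touch a set of diameter at most $w$. Then $\sum_{e\in E}\varphi_e\min(\ell_e,w)=\tilde O(Mw)$.*

*Proof.* For (a), take the balls witnessing the peaks, choose disjoint ones greedily by decreasing radius, and triple them. For (b), all of $E$ lies within distance $3s$ of any one tail. For (c), apply (b) to the edges of length at most $w$ and to each longer dyadic length class. □

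The next lemma also holds in the pseudometrics obtained by contracting sets of points.

**Lemma 4.** *Let $z$ be $\lambda$-thin, and let $z=\partial A+\partial E-\partial E'+h$, where all peaks in $E$ and in $E'$ are at most $M$. Then*
$$\|z\|\le O(c(A))+\tilde O\big((M+|h|)\lambda\big).$$

*Proof.* Let $S_1,S_2,\ldots$ be the supports witnessing thinness. During time $t\in[0,1]$ we grow radii $a_i$ from $0$. Link $i$ and $j$ once $\mathrm{dist}(S_i,S_j)\le a_i+a_j$. A connected component $C$ has weight $w(C)=e^{2t}\sum_{i\in C}\operatorname{diam}S_i$, and its radii grow at speed $w(C)$. Its *region* is the set of points within distance $a_i$ of some $S_i$ with $i\in C$.

For $i,j\in C$, $u\in S_i$ and $v\in S_j$, the inequality $a_i+a_j+\mathrm{dist}(u,v)\le w(C)$ holds initially, and growth and merging preserve it. So the regions are disjoint, each has diameter at most its weight, and the weights sum to at most $e^2\lambda$.

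Let $w_t(u)$ be the weight of the region of $u$, or $0$ if there is none. The radius that first reaches $u$ then grows at speed $w_t(u)$, and it reaches $v$ after growing by $\mathrm{dist}(u,v)$. Hence
$$\int_0^1 w_t(u)\,\mathbf 1[v\text{ is not in the region of }u]\,dt\le\mathrm{dist}(u,v).$$

Choose $t$ uniformly, and let $\pi$ move all charges in each region to one of its points. Then $\pi z=0$, so $z=z-\pi z$. One unit on an edge $(u,v)$ of length $\ell$ contributes at most $\ell$ to $\|z-\pi z\|$ if its ends share a region, and at most $w_t(u)+w_t(v)$ otherwise. In expectation this is at most $3\min(\ell,\max(w_1(u),w_1(v)))$.

Thus $A$ contributes $O(c(A))$. Lemma 3(c), applied to each final region, bounds the contribution of $E$ and $E'$ by $\tilde O(M\lambda)$. Finally, $h$ contributes at most $e^2\lambda|h|$. □

We now show that a vector known up to a thin error and a small error can be routed in advance, except for its edges of high peak.

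**Lemma 5.** *There is a number $\Lambda$ with $K^7\le\Lambda\le K^{O(\log K)}$ and the following property. From a vector $z'$ on $P$ we can compute a list of quasi-polynomially many flows. Suppose $z=\partial F+h$ on $P$, $W\ge c(F)+r|h|$, $W>0$, and*
$$z-z'=d_0+d_1,\qquad\|d_0\|_r\le W/K,\qquad d_1\text{ is }(r/\Lambda)\text{-thin},\qquad\|d_1\|\le KW,$$
*with all numbers of $O(\log^2n)$ bits. Then for some $G_1$ in the list and some $F^-\subseteq F$,*
$$z-\partial G_1=\partial(F\setminus F^-)+\partial Z+h',$$
*where*
$$c(G_1)\le O(c(F^-))+\tilde O(W/K),\qquad c(Z)\le\tfrac12c(F^-)+\tilde O(W/K),\qquad r|h'|\le r|h|+2W/K.$$
*Moreover, every edge of $F\setminus F^-$ has peak at least $K^4W/r$ in $F$.*

*Proof.* Write $F^{\le M}$ for the edges of $F$ of peak at most $M$, and put $a(M)=c(F^{\le M})+W/K$. Let $C$ be a large even constant, and let $\Lambda=K^{C(\log_2K+1)+6}$. The function $a$ takes values in $[W/K,2W]$. So there is a power $m$ of $K$ with
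$$K^4W/r\le m,\qquad K^Cm\,r/\Lambda\le W/K,\qquad a(K^Cm)\le2a(m).$$
Put $m_0=K^{C-1}m$. Write $d_0=\partial F_0+h_0$ optimally, and put $\mu=|h-h_0|\le2W/r$. The list tries all values of $m_0$, of $\mu$, and of the power $M$ chosen below.

*The computation.* Keep a partition of $P$ into classes, initially singletons. By minimum cost flow, find a cheapest flow $G$ and a vector $\psi$ with $|\psi|\le\mu$ such that $\theta=z'-\partial G-\psi$ sums to zero on every class. Since
$$z'=\partial F-\partial F_0-d_1+(h-h_0),$$
the initial cost is at most $2KW$.

Let $\mathrm{dist}'$ be the shortest-path pseudometric with the classes contracted. By optimality, the edges of $G$ have the same length in both metrics. While some edge of $G$ has peak above $m_0$ in $\mathrm{dist}'$, merge the witnessing ball into one class and recompute. Merging a ball of radius $\rho$ lowers the cost by at least $m_0\rho$, and raises the total diameter of the classes by at most $2\rho$. So at the end $\theta$ is $(4KW/m_0)$-thin.

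*The cost of $G$.* Let $F_1=F^{\le Km_0}$. By Lemma 3(a), the vector $\zeta=\partial(F\setminus F_1)-d_1$ is $O(W/(Km_0))$-thin. Also
$$\zeta=\partial G+\theta-\partial F_1+\partial F_0+(\psi-h+h_0).$$
In $\mathrm{dist}'$ the vector $\theta$ costs nothing and $G$ has peaks at most $m_0$. By Lemma 4, $\zeta$ has a flow of cost $O(a(m))+\tilde O(W/K)$ in $\mathrm{dist}'$. Since $z'=\zeta+\partial F_1-\partial F_0+(h-h_0)$, optimality gives
$$c(G)\le O(a(m))+\tilde O(W/K).$$
The constant in $O(\cdot)$ does not depend on $C$.

*The threshold.* Choose $M\in\{K^2m,K^4m,\ldots,K^{C-2}m\}$ so that the edges of $F$ and of $G$ with peak in $(M/K^2,M]$, in the original metric, cost $O(a(m)/C)+\tilde O(W/K)$ in total. Put $F^-=F^{\le M}$ and $G_1=G^{\le M}$. Then
$$\zeta':=\partial F^--\partial G_1-\partial F_0+(h-h_0-\psi)=d_1+\theta-\partial(F\setminus F^-)+\partial(G\setminus G_1).$$
The right side is $O(KW/M)$-thin. Apply Lemma 4 to the left side, taking for $E$ and $E'$ the edges of peak at most $M/K^2$. This gives $\|\zeta'\|\le O(a(m)/C)+\tilde O(W/K)$. For large $C$, this is at most $\frac12c(F^-)+\tilde O(W/K)$.

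Let $Z$ consist of $F_0$ and an optimal flow for $\zeta'$, and let $h'=\psi+h_0$. □

### 4.2 The guided run

Fix a choice $x^*$ of total charge zero. Every call of the *guided run* has a target $x$, a flow $F$ and a vector $h$ of *loose charges*, all on $P$, with
$$x+o=\partial F+h.\tag{2}$$
The first call has $x^*$, an optimal flow for it, and $h=0$.

Edges are created in *batches*, and the initial flow is the first batch. A batch lies inside the set $P$ of one call, its *home*. An edge keeps its amount until it is removed, and the edges in any call come from $O(\log n)$ batches. **From now on $M_e(\cdot)$ is computed in the batch of $e$ as it was created**, so it never changes.

At the start of a call, let $W$ be $r|h|$ plus the cost of all edges created so far with both ends in $P$, removed or not. Each call will multiply $W+1$ by at most a polynomial, so all numbers have $O(\log^2n)$ bits.

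**Line 2.** Suppose the hypothesis of Lemma 5 holds for $z=x+o$ and $z'=y|_P+o$, for the reference $y$ of some call above. Then the call *retires*: it guesses that lemma's $G_1$, removes $F^-$, adds the batch $Z$, and replaces $h$ by $h'$. Otherwise $G_1$ is empty. In both cases the quantity defining $W$ stays $O(W)$.

**Line 5.** Guess the totals of $x$, and put $\delta=x-y$. Then $\delta(P)=0$ and $\tau(\delta)\le2\tau(x+o)$, so
$$\mathbb E\,\tau(\delta)=\tilde O(W).\tag{3}$$
For a node $q$, sum the positive values $\delta(q')$ of its children, and separately the absolute values of the negative ones. Let $\kappa(q)$ be the smaller sum. Cancelling opposite charges from the leaves upward gives
$$\delta=\sum_q\delta_q,\qquad\sum_q s_q\kappa(q)\le\tau(\delta),\tag{4}$$
where $\delta_q$ is a zero-sum vector on $q$ with $|\delta_q|=2\kappa(q)$.

**Kinds of edges.** Put $R=r/K^4$. After line 3, an edge $e$ with tail $u$ is:

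- *long* if $\ell_e>R$;
- *steady* if it is not long and either $M_e(R)\ge M_e(4r)/K$, or the call has retired and $e$ was present before that;
- *falling* otherwise.

An edge that survives retirement attains its peak in $F$ at a radius at most $R$, so it is steady.

The *level* of a falling edge is the power of two $M$ with $M\le M_e(R)<2M$. Its *type* consists of its batch, its level, and the least radius $\rho$ attaining $M_e(R)$. There are $\tilde O(1)$ types. For each type put
$$t=\rho/K^{12},\qquad m=M/K^2 .$$
A falling edge is *exposed* if $B(u,R)$ contains a point of its home outside $P$. It is *idle* if the call is covered by an earlier mark of level at least $M$, as defined next. It is *active* if it is neither exposed nor idle and $\ell_e\le t$.

**Marks.** Treat each type separately. A node $q$ with $s_q\le t$ is *fine* if all its children have $|\delta(q')|\le m$, and *coarse* otherwise. A fine node supplies $s_q\kappa(q)$. An active edge demands $c(e)/K^2$ from the fine nodes that meet $B(u,t)$. Allocate the supply greedily, and let $\sigma_{e,q}$ be the fraction of the supply of $q$ given to $e$. The fine nodes with no supply left are *exhausted*. Their total supply is $O(W/K^2)$.

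An active edge whose demand is met is *served*. Any other active edge leaves a *mark* of level $M$, and then all fine nodes meeting $B(u,t)$ are exhausted. The mark *covers* every later call that contains $u$ and has scale at most $t$, together with all descendants of such calls. All covered calls lie inside $B(u,t)$.

An edge *pays* in the call if it is long, or if it is falling and not served.

### 4.3 Splitting a call

We will switch part of the target to the reference. The next lemma keeps the total exact. It uses the sunflower lemma [8]: among more than $p!(w-1)^p$ sets of size $p$, some $w$ have a common pairwise intersection.

**Lemma 6.** *Let $w=K^4$, and partition the points of each color into sets $U^0,\ldots,U^{w-1}$. We can give all but $\tilde O(K^{12})$ colors a random layer $k$, each uniformly distributed, so that switching from $x$ to $y$ on the corresponding sets $U^k$ always preserves the total.*

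*Proof.* To each color associate the vector in $(\mathbb Z^2)^w$ whose $k$th entry is the change in total caused by switching $U^k$. Its entries sum to zero, since $x$ and $y$ have equal totals on the color. For some $p=O(w\log n)$, the subset sums of these vectors take at most $2^p$ values.

While at least $2p^2w$ colors remain, at least $(pw)^p$ sets of $p$ remaining colors share a sum. Take a sunflower among them and delete its core. This leaves disjoint nonempty sets $C_0,\ldots,C_{w-1}$ of colors with equal sums. Choose $s$ uniformly modulo $w$, and give layer $j+s$ to the colors in $C_j$. The change in total is the sum of all entries of the common vector, which is zero. Repeat with the remaining colors. □

**Lemma 7.** *The remaining guesses, a new target $x'$ with the total of $x$, and the states of the parts can be chosen at random so that the following hold. Here $\mathcal P$ is the partition into parts.*

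(a) *Each part receives some edges of $F$ and one new batch. In expectation, the new batches and $G_2$ cost $\tilde O(W/K^2)$, and $r|h|$ grows by at most $O(\alpha)$ times the cost of the paying edges, plus $\tilde O(W/K^2)$.*

(b) *There is a set $F_a$ of served edges, called* absorbed, *with $\mathbb E\|x'-x+\partial F_a\|_{\mathcal P,r}=\tilde O(W/K^2)$. Their expected total amount is $\tilde O(W/r)$. Those of level $M$ lie in an expected number $\tilde O(W/(Mr))$ of subsets of $P$.*

(c) *$\mathcal P$ separates two given points with probability $\tilde O(\mathrm{dist}/r)$, and splits a given set of diameter $a$ with probability $\tilde O(K^2a/r)$. For subsets of a cell, the bound $\tilde O(a/r)$ holds even given the tree, the colors and the reference.*

*Proof.* Call a random set of edges *negligible* if its expected total amount is $\tilde O(W/(K^2r))$.

*Step 1: the partition.* Fix a batch, and let $A$ be the cost of its edges lying within distance $R$ of $P$. Its edges in $P$ have $M_e(4r)\ge A/(4r)$. Apply Lemma 3(a) to each batch, and to the survivors of retirement. This covers the steady edges by balls of radius at most $3R$ and total radius $\tilde O(Kr)$.

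Call a smooth partition good if its clusters have diameter at most $r/2$ and it splits at most $K^2$ of these balls. By Lemma 1, this has probability at least $1/2$. Guess the first good partition. (That all $n$ draws fail in some call has exponentially small probability, and we count it as a failure of the algorithm.) Conditioning on goodness at most doubles expectations. The partition is independent of the tree, the colors and the reference.

An edge is *cut* if this partition separates its ends. The total amount $\Phi$ of the cut edges has expectation $\tilde O(W/r)$.

A cell is *simple* if the same two indices have the two best scores at all its points. A cut edge with $\ell_e\le R$ and tail $u$ is *irregular* if $B(u,6R)\cap P$ is not inside a simple cell. The cells split this set with probability $\tilde O(1/K^2)$, independently of the cut. If $e$ is cut and the cell of $u$ is not simple, then $\mathrm{gap}_2(u)\le\gamma\ell_e$ and $\mathrm{gap}_3(u)\le2\gamma r/K^2$. By Lemma 1(c), the irregular edges are negligible.

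*Step 2: guessed edges.* Let $\Phi_Q$ be the amount of the cut edges inside a cell $Q$. Call the $K^{16}$ simple cells with largest $\Phi_Q$ *heavy*, and the other simple cells *light*. Light cells have $\Phi_Q\le\Phi/K^{16}$.

Let $F_g$ be the cut edges inside heavy cells. For each heavy cell, put in $G_2$ one edge between its two sides that carries their net flow. Then $\partial F_g-\partial G_2$ sums to zero on each side of each cell. So $c(G_2)$ and $\|\partial F_g-\partial G_2\|_{\mathcal P,r}$ are $O(\Phi r/K^2)$.

A cut steady edge that is neither irregular nor in $F_g$ lies in one of at most $K^2$ light cells. Such edges are negligible.

*Step 3: groups.* For each type, take a maximal set of served edges whose tails are pairwise more than $2\rho$ apart. Call these tails *centers*. Put every served edge of the type in the *group* of a center within $2\rho$ of its tail. The *zone* of a group is the ball of radius $3\rho$ in $P$ around its center. It contains the group's edges and the nodes that supply them.

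The balls of radius $\rho$ around the centers are disjoint. Each contains edges of the batch of cost at least $M\rho$, and these lie in $P$ because served edges are not exposed. For a group $\Gamma$, put $H=M+c(\Gamma)/\rho$. Then
$$\sum_\Gamma\rho H=\tilde O(W).\tag{5}$$

We show that a cut group usually has many edges well inside both sides. Fix $\Gamma$ and indices $i\ne j$. Let $g$ be $(\mathrm{score}_j-\mathrm{score}_i)/\gamma$, shifted to vanish at the center. It is 1-Lipschitz, and its only randomness is in $\xi_i$ and $\xi_j$. Write $g(e)$ for its value at the tail of $e$. Let $b(\theta)$ be the amount of the edges of $\Gamma$ whose ends are separated by the threshold $g=\theta$.

Put $\eta=8K^{10}tH=8\rho H/K^2$. Call $\theta$ *bad* if $b(\theta)>K^2H$, or the edges of $\Gamma$ with $g(e)<\theta-2t$ cost less than $\eta$, or those with $g(e)>\theta+2t$ cost less than $\eta$. We claim
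$$\mathbb E\int_{\theta\text{ bad}}b(\theta)\,d\theta=\tilde O(\rho H/K^2).\tag{6}$$

For $e\in\Gamma$ and $a\ge\ell_e$, let $S(e,a)$ be the cost of the edges $e'\in\Gamma$ with $\ell_{e'}\le a$ and $|g(e')-g(e)|\le3a$. The edges of $\Gamma$ of length at most $a$ whose tails are within distance $s\ge a$ of the tail of $e$ cost $O(Hs)$. This follows from $M_e(R)<2M$ if $4s\le\rho$, and from $c(\Gamma)\le\rho H$ otherwise. By Lemma 1(a), an edge at distance about $s$ is counted with probability $\tilde O(a/s)$. Summing over dyadic $s$ gives $\mathbb E\,S(e,a)=\tilde O(Ha)$.

An edge is separated by an interval of thresholds no longer than the edge. Hence $\int b^2\le2\sum_e\varphi_eS(e,\ell_e)$, which has expectation $\tilde O(\rho H^2)$. This proves (6) for the thresholds with $b(\theta)>K^2H$.

For the second kind, let $\theta_0$ be least such that the edges with $g(e)\le\theta_0$ cost at least $\eta$. (If there is none, $\int b\le c(\Gamma)<\eta$.) An edge separated by a bad threshold of this kind has $g(e)\le\theta_0+3t$. So the integral is at most $\eta+S$, where $S$ is the cost of the edges with $g(e)\in[\theta_0,\theta_0+3t]$. Since $S^2\le\sum_ec(e)S(e,t)$, we get $\mathbb E\,S=\tilde O(H\sqrt{\rho t})=\tilde O(\rho H/K^6)$. The third kind is symmetric, and (6) follows.

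Suppose the zone lies in a simple cell, with $i$ first and $j$ second at the center. Then the partition cuts the zone at the threshold $\theta=\mathrm{gap}_2(\text{center})/\gamma$. Call $\Gamma$ *ready* if it has a cut edge, its zone lies in a light cell, and $\theta$ is not bad. By Lemma 1(d), (5) and (6), the cut served edges outside $F_g$ and outside the ready groups are negligible.

*Step 4: absorbing sets.* Let $\Gamma$ be ready, and let $F_\Gamma$ be its cut edges. The vector $\partial F_\Gamma$ sums to some $b$ on one side and to $-b$ on the other, with $|b|\le K^2H$. On each side we seek $K^4-1$ disjoint collections of nodes, each with $\delta$-sum within $m$ of that side's value. If $b=0$, take them empty.

Otherwise fix a side, and consider the edges of $\Gamma$ with $g(e)$ more than $2t$ inside it. The nodes that supply them lie on that side. For such a node $q$, let $\sigma$ be the sum of $\sigma_{e,q}$ over these edges. Select each child of $q$ whose $\delta$-value has the required sign, independently with probability $\sigma/K^2$. Each selected node has mass $|\delta(q')|\le m$. The expected selected mass is at least $\eta/(K^4t)=8K^6H$.

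Do this for all ready groups and both sides. Discard a selection if the same node, or an ancestor of it, occurs in another selection. For each type, the selection probabilities of a node sum to at most $1/K^2$. So a selection is discarded with probability $\tilde O(1/K^2)$. The remaining nodes are pairwise disjoint.

By the inequalities of Chebyshev and Markov, a side keeps a quarter of its expected mass except with probability $\tilde O(1/K^2)$. This is at least $2K^6H\ge K^4(|b|+m)$, so the collections can be formed greedily. The cut edges of groups that fail are negligible. For a successful group, let $A^k_\Gamma$ be the union of the $k$th collections of its two sides.

*Step 5: switching.* For each color and $k\ge1$, let $U^k$ be the union of the sets $A^k_\Gamma$ in cells of that color. Let $U^0$ be the rest of the color. Obtain $x'$ from Lemma 6, and detach the cells of the colors with layer $0$. Let $F_a$ be the cut edges of successful groups whose color received a layer.

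Let $\Phi_c$ be the sum of $\Phi_Q$ over the light cells of color $c$. The colors are independent of the numbers $\Phi_Q$, so given those numbers, $\mathbb E\sum_c\Phi_c^2\le2\Phi^2/K^{16}$. By Cauchy–Schwarz, the cut edges in light cells of the $\tilde O(K^{12})$ colors without a layer are negligible.

We now bound $z=x'-x+\partial F_a$. Let $\tau_q$ be the part of $\tau(\delta)$ in the subtree of $q$. The charges of $\delta$ on $q$ can be moved to one point of $q$ at cost $2\tau_q$. Let $\Phi_\Gamma$ be the total amount of $F_\Gamma$.

- In a layer $k\ge1$, the group $\Gamma$ contributes $\partial F_\Gamma-\delta|_{A^k_\Gamma}$, which sums to at most $m$ in absolute value on each side. It costs $O(\rho\Phi_\Gamma+rm)$, plus $2\tau_q$ for each of its nodes $q$.
- In layer $0$, a cell $Q$ is a part by itself and contributes $-\delta|_Q+\sum_\Gamma(\partial F_\Gamma+\sum_k\delta|_{A_\Gamma^k})$. Here $|\delta(A^k_\Gamma)|\le2m$, because the two sides cancel. This costs $O(K^2\tau_Q)+K^4\sum_\Gamma O(\rho\Phi_\Gamma+rm)$.

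Each layer has probability $1/K^4$. So the expectation of $\|z\|_{\mathcal P,r}$ over the layers is
$$O\Big(\tau(\delta)/K^2+R\Phi+\sum_{\Gamma\text{ ready}}rm\Big).$$
A group is ready with probability $\tilde O(\rho/r)$. With (3) and (5) this proves (b), where the subsets are the zones of the ready groups.

*Step 6: the new states.* Detaching splits a set only if the set meets two cells, which has probability $\tilde O(K^2a/r)$ for diameter $a$. For a pair, one of its two cells must also be detached, which has probability at most $2/K^4$. With Lemma 1 this proves (c). It also shows that the edges separated by detaching are negligible.

Remove all cut edges and all edges separated by detaching. Those outside $F_a\cup F_g$ become loose charges at their ends. Apart from a negligible set these are cut paying edges, and Lemma 1(b) bounds their expected amount. In each part, write the restriction of $z+\partial F_g-\partial G_2$ optimally, for $\|\cdot\|_r$, as a new batch plus loose charges. Then (2) holds in every part, and (a) follows. □

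### 4.4 Counting the payments

An edge present at the start of a call of scale $r$ is *ripe* if the call's ancestor of scale $K^2r$ is covered by a mark of some level $M$, and $M_e(K^3r)\le M/\Lambda^2$.

**Lemma 8.** *Every edge pays in only $O(\log^2K)$ calls in which it is neither ripe nor exposed.*

*Proof.* An edge is long in $O(\log K)$ calls. Consider the first call in which it is falling, pays, and is not exposed. Let $M,\rho,t$ be its parameters there, and let $R_0$ be the value of $R$.

In a later call with $\rho\le R$ and $4r\le R_0$, we have $M_e(R)=M_e(4r)$, so the edge is steady. Hence all but $O(\log K)$ of the later calls in which it falls have $K^3r\le t$. If $\ell_e>t$, it lies in no such call.

Otherwise the edge was idle or left a mark. In either case, in all these calls the ancestor of scale $K^2r$ is covered by a mark of level at least $M$. Each time the edge falls, the non-decreasing function $M_e$ drops by a factor $K$ between $4r$ and $r/K^4$. This range spans $O(\log K)$ scales, and $M_e(R_0)<2M$. Since $\Lambda=K^{O(\log K)}$, after $O(\log^2K)$ such calls the edge is ripe and stays ripe. □

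Let $\mathcal W$ be the expected sum of $W$ over all calls of the guided run.

**Lemma 9.** *The expected cost of the ripe edges, summed over the calls that do not retire, is $\tilde O(\mathcal W/K)$.*

*Proof.* Fix the scale $r$ of these calls, and let $\mathcal P$ be the partition of $V$ into calls of scale $r$. Put $s=K^2r$. Fix also the scale at which the mark was made and its type, with level $M$ and $t\ge s$. There are $\tilde O(1)$ ways to fix these.

Below, $y$, $\delta$ and the tree nodes belong to the calls at the scale of the mark. Let $\mathcal C$ be the calls in $\mathcal P$ whose ancestor of scale $s$ is covered by such a mark. For a call $J$, let $z_J=x'-x+\partial F_a^J$ be the vector of Lemma 7(b). By (4), the current targets satisfy
$$x-y=\sum_q\delta_q+\sum_J\big(z_J-\partial F^J_a\big),\tag{7}$$
where $J$ ranges over the calls from the scale of the mark down to scale $2r$.

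*Small terms.* Let $d_0$ be the sum of the following terms of (7):

- the $\delta_q$ with $s_q>s$, and the $-\partial F^J_a$ with $J$ of scale above $s$;
- the other $\delta_q$ with $q$ exhausted, and all the $z_J$.

Treat the first group as loose charges, at cost $r$ per unit. By (3), (4) and Lemma 7(b), this costs $\tilde O(\mathcal W/K^2)$ in expectation. The second group is represented by flows and loose charges of expected cost $\tilde O(\mathcal W/K^2)$. By Lemma 7(c), $\mathcal P$ separates an edge of length $\ell$ of these flows with probability $\tilde O(\ell/r)$. Hence
$$\mathbb E\|d_0\|_{\mathcal P,r}=\tilde O(\mathcal W/K^2).\tag{8}$$

*The remaining terms.* A call in $\mathcal C$ lies in the ball of its mark, so every fine node that meets it is exhausted. Its ancestors of scale at most $s$ are covered, so they absorb only edges of level above $M$. Thus the remaining terms of (7) on this call come from coarse nodes of scale at most $s$, and from absorbed edges of level above $M$.

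The scales of the coarse nodes of a tree sum to at most $2K^2\tau(\delta)/M$. Call the following sets *obstacles*:

- the subsets of Lemma 7(b) of level above $M$, in calls of scale in $(r,s]$;
- the coarse nodes of scale at most $s$ that $\mathcal P$ splits;
- the calls in $\mathcal P$ that contain coarse nodes of total scale above $r/\Lambda$.

By (3) and Lemma 7(b,c), the expected number of obstacles is $\tilde O(\Lambda K^4\mathcal W/(Mr))$. Each has diameter at most $s$. Apply Lemma 3(b) to each batch. It shows that the edges made ripe by our marks, in calls meeting one obstacle, cost $\tilde O(sM/\Lambda^2)$. In total they cost $\tilde O(K^6\mathcal W/\Lambda)=\tilde O(\mathcal W/K)$.

On a call $P\in\mathcal C$ that meets no obstacle, $x-y=d_0|_P+d_1$. Here $d_1$ is a sum of vectors $\delta_q$ over coarse nodes inside $P$, so it is $(r/\Lambda)$-thin. If $P$ has an edge, it therefore retires unless $W<K\|d_0|_P\|_r$ or $W<\|d_1\|/K$. By (3) and (4), the norms $\|d_1\|$ have expected sum $\tilde O(\mathcal W)$. With (8), the calls that fail to retire for these reasons have expected total $W$ at most $\tilde O(\mathcal W/K)$. □

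**Theorem 1.** *On $\alpha$-smooth metrics, $O(\log n)$ repetitions of* **Algorithm A** *give an $O(\alpha(\log\log n)^2)$-approximation for the choice problem in time $2^{(\log n)^{O(1)}}$.*

*Proof.* Let $X$ be the expected cost of all edges ever created in the guided run. Let $Y$ be the expected sum of $r|h|$ at the starts of all calls. Then $\mathcal W\le O(\log n)X+Y$, and $X=O(\mathcal W)$.

An edge is removed at most once, so Lemmas 5 and 7(a) give
$$X\le\|x^*\|+X/2+\tilde O(\mathcal W/K).$$
They also show that all flows $G_1$ and $G_2$ together cost $O(X)+\tilde O(\mathcal W/K)$ in expectation.

By Lemma 7(c), a given edge is exposed at a given scale with probability $\tilde O(1/K^2)$. A ripe edge does not pay in a call that retires. By Lemmas 8 and 9, the expected cost of the paying edges, summed over all calls, is therefore $O(\log^2K)X+\tilde O(\mathcal W/K)$. Since $r$ halves from a call to its parts, Lemmas 5 and 7(a) give
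$$Y\le Y/2+O(\alpha\log^2K)X+\tilde O(\mathcal W/K).$$

For large $C_0$ these inequalities imply $\mathcal W=\tilde O(X)$, then $X\le3\|x^*\|$, and then $Y=O(\alpha\log^2K)\|x^*\|$. By (2), $|(x+o)(P)|\le|h|$ in every call. So the bound of Lemma 2 has expectation $O(\alpha\log^2K)\|x^*\|$. Markov's inequality and repetition finish the proof. □

**Theorem 2.** *Consider the generalized facility location problem with arbitrary cost functions, and a solution of finite facility cost $F^*$ and connection cost $C^*$. In randomized quasi-polynomial time we can find, with high probability, a solution of cost at most $(1+1/n)F^*+A\,C^*$, where*

- $A=O\big(\sqrt{\min(D,\log n)}\,(\log\log n)^2\big)$ *for Euclidean connection costs in $\mathbb R^D$;*
- $A=O\big((D+\log\log n)(\log\log n)^2\big)$ *for connection costs of doubling dimension $D$.*

*Proof.* In the Euclidean case, first reduce the dimension to $O(\log n)$ with constant distortion [14]. Guess the largest single facility cost $f$ of the solution, and forbid all larger values. If $f>0$, round the others up to multiples of $f/n^2$, which adds at most $F^*/n$. Now apply Propositions 1 and 2 and Theorem 1. □

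## 5 Generalizations

Algorithm A preserves the total price exactly, so it can also respect a hard budget.

**Theorem 3.** *In the metrics of Theorem 2, each of the following problems has a randomized quasi-polynomial time $A$-approximation that violates no constraint.*

(a) *Minimize the connection cost subject to a budget on the facility cost, when the finite values of the $f_i$ are polynomially bounded integers.*

(b) *The $k$-median problem in which the load of each open facility $i$ must lie in an arbitrary given set $S_i$.*

*Proof.* For (a), apply Proposition 2 and Theorem 1, after dimension reduction in the Euclidean case. Take the best listed assignment within the budget. For (b), let $f_i$ be $0$ at zero, $1$ on the positive elements of $S_i$, and $\infty$ elsewhere, with budget $k$. □

Part (b) includes non-uniform hard capacities, simultaneous lower and upper bounds, and exact cluster sizes.

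In general metrics $\alpha$ can be of order $\log n$, and Theorem 1 then gives nothing new. The factor $\alpha$ enters the final bound only through the paying edges in Lemma 7(a). Whether that loss can be avoided, and whether arbitrary cost functions admit a constant factor, remain open.

## A Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Put $\chi(a)=\exp(-\log^2n\cdot\max(a-r/8,0)/r)$. In both cases we define positive weight vectors $w_u$ and normalize them to get $p_u$. Then
$$\|p_u-p_v\|_1\le\frac{2\|w_u-w_v\|_1}{\max(\|w_u\|_1,\|w_v\|_1)}.$$

*Euclidean case.* The indices are polynomially many uniform points $z$ of a ball of radius $2r$ around a point of $P$. Put $w_u(z)=\chi(\mathrm{dist}(u,z))$. As a function on $\mathbb R^D$, $w_u$ is a mixture of indicators of balls of radius at least $r/8$ around $u$. Translating a ball of radius $a$ by $\ell$ changes an $O(\sqrt D\,\ell/a)$ fraction of its volume [5]. Hence
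$$\int|w_u-w_v|\le O(\sqrt D\,\mathrm{dist}(u,v)/r)\int w_u .$$
Since $D=O(\log n)$, the sampling ball contains at least half of $\int w_u$. The mean of $w_u$ on it is at least $16^{-D}=n^{-O(1)}$. Also $|w_u-w_v|\le\log^2n\cdot\mathrm{dist}(u,v)/r$ pointwise. Hoeffding's inequality gives condition 1 with high probability.

*Doubling case.* The indices form an $(r/16)$-net $I$ of $P$, so $|I|\le\min(n,2^{O(D)})$. Put $\beta=\ln(|I|\log^2n)$ and $w_u(i)=e^{-16\beta a/r}\chi(a)$, where $a=\mathrm{dist}(u,i)$. Then $\|w_u\|_1\ge e^{-\beta}$. As a function of $a$, the weight $w$ decreases at rate at most $(16\beta w+e^{-2\beta}\log^2n)/r$. Summing over $I$ gives condition 1 with $\alpha=O(\beta)$.

In both cases the logarithms of the weights are $O(\log^2n/r)$-Lipschitz, which gives condition 2. If $\mathrm{dist}(u,v)>r/2$, every index is farther than $r/4$ from one of the two points. Its weight there is at most $\exp(-\log^2n/8)$, which gives condition 3. □

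*Proof of Lemma 1.* For each of the $L=O(\log n)$ scales $s=r/2,r/4,\ldots,1/2$, draw an independent partition of diameter $s$ from [4]. Give each cluster $q$ an independent uniform coefficient $\omega_q\in[0,1]$. For $u\in q$, put $a_s(u)=\min(s,\mathrm{dist}(u,P\setminus q))$. The function $u\mapsto\omega_qa_s(u)$ is 1-Lipschitz. Let $\xi$ be the sum of these functions over all scales, divided by $Lr$.

(a) Take the scale with $\mathrm{dist}(u,v)/2\le s<\mathrm{dist}(u,v)$, so that $v$ is outside the cluster $q$ of $u$. Given everything except $\omega_q$, the difference $\xi(u)-\xi(v)$ is uniform on an interval of length $a_s(u)/(Lr)$. We have $a_s(u)\ge1/2$ and $\Pr[a_s(u)\le b]=\tilde O(b/s)$. Hence $\mathbb E[1/a_s(u)]=\tilde O(1/s)$, which proves (a).

(b) Fix all $\xi_i$, and let $p'_u$ be the probability vector proportional to $p_u(i)e^{\xi_i(u)}$. Then $p'_u\le e\,p_u$ and $\|p'_u-p'_v\|_1=O(\alpha\,\mathrm{dist}(u,v)/r)$. The point $u$ joins the index minimizing $X_i/p'_u(i)$. Both $u$ and $v$ join $i$ with probability
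$$\Big(\sum_j\max\Big(\frac{p'_u(j)}{p'_u(i)},\frac{p'_v(j)}{p'_v(i)}\Big)\Big)^{-1}\ge\frac{\min(p'_u(i),p'_v(i))}{\sum_j\max(p'_u(j),p'_v(j))}.$$
So they are separated with probability at most $\|p'_u-p'_v\|_1$. They share a cluster with probability at most $\sum_i\min(p'_u(i),p'_v(i))$. Condition 3 and a union bound give the claim on diameters.

(c), (d) The times $X_i/p'_u(i)$ are independent exponentials whose rates sum to 1. The first time $T$ has mean 1 and is independent of its index. A gap of $a$ corresponds to the time $Te^a$. By memorylessness, the two probabilities in (c) are at most $\mathbb E[T](e^a-1)$ and $\mathbb E[T^2](e^a-1)(e^b-1)$. A set of diameter $a$ containing $u$ is split only if $\mathrm{gap}_2(u)\le\gamma a$. Finally, the density in (d) at $a$ is at most $p'_u(i)\,p'_u(j)\,\mathbb E[T]\,e^a$. □
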